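# A short proof that pessimistic interpretation bounds suboptimality for achievement commitments but not for maintenance commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic commitment tells its recipient how likely a condition is to hold at one future time, and the recipient must guess the rest. Zhang, Durfee, and Singh studied this problem over a finite horizon, for a binary condition that changes at most once and whose enabled value never harms the recipient. For achievement commitments, they showed that planning for the shortest admissible enablement loses at most the difference between the always-enabled and never-enabled values. They also showed that this bound is tight, and that it fails for maintenance commitments. We give a simpler proof of these results. The bound follows from one lemma, which compares two consecutive toggling times, and it does not need their additional assumption that the provider delivers exactly what it promised. Tightness and failure are shown by problems in which the recipient places a single bet. The same problems show that, for maintenance, no deterministic rule for choosing an admissible model keeps the loss within a constant multiple of that difference.

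**Keywords:** probabilistic commitment; planning under uncertainty; achievement commitment; maintenance commitment; stochastic dominance

## 1. Introduction

### 1.1. Motivation

Agents that share an environment often coordinate by making promises. A warehouse robot may promise a delivery vehicle that a loading bay will probably be clear by noon. If the bay is already clear, it may promise that the bay will probably stay clear until noon. The first promise is an *achievement* commitment and the second is a *maintenance* commitment. The robot is the *provider* and the vehicle is the *recipient*.

Neither promise says when the bay's status will change. To plan, the recipient fills in this information, and it risks a loss if it does so wrongly. Zhang, Durfee, and Singh [1] proved that the two kinds of promise differ sharply here. The natural pessimistic guess has a tightly bounded loss for achievement, while its counterpart for maintenance does not. This article gives a short account of why.

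### 1.2. Contributions

We work in the finite-horizon model of [1], with one binary feature that toggles at most once. We keep its two assumptions saying that the recipient never prefers the feature to be disabled (Assumptions 1 and 2 below). Our Theorems 1 and 2 are Theorems 1 and 2 of [1], which together form its main result. The proof is simpler in two ways.

- **One lemma gives the bound.** The proof in [1] uses two lemmas. They contain three constructions of policies that imitate other policies over a whole episode, and the second lemma assumes that the provider delivers no more than it promised. We construct no policy and drop that assumption. We check that delaying enablement by one step never helps, which involves a single action. The bound is then two lines of inequalities.
- **The examples have one decision.** The examples in [1] are walks on ten locations, and the maintenance example involves re-planning and an infinitesimal probability. In ours the recipient places at most one bet, and the values can be read off directly.

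The same tools handle the four alternative strategies in Theorem 3 of [1], whose counterexamples came from a numerical search. For maintenance, one averaging argument covers every admissible model at once (Theorem 3). This confirms, for deterministic strategies, the belief stated in [1, Section 3.5] that none has bounded suboptimality. For achievement, we recover the claims of [1] with one correction: minimax regret timing can violate the bound only if the provider delivers more than it promised (Theorem 4).

### 1.3. Related work

Probabilistic commitments go back to Xuan and Lesser [3]. The influence model and the pessimistic interpretation of achievement commitments appear in the work of Witwicki and Durfee [4]. The comparison between achievement and maintenance was made in [2] and extended in [1], which is the closest work to ours. Monotonicity of the recipient's planned value in the commitment probability is proved in [5].

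We take three ideas from [1]: conditioning on the toggling time, passing through the value of the approximate model, and disabling a maintained condition just as it is about to be used. What we change is the comparison lemma. It is stated for every policy that acts optimally once enabled, and it is reduced to consecutive toggling times. This lets it do the work of both earlier lemmas.

The general techniques are familiar. Our summation by parts is the usual argument for first-order stochastic dominance [6], and stochastic orders have long been used to compare Markov decision processes [7, 8]. Telescoping over one-step changes resembles the performance difference lemma [9]. Treating a pessimistic model's value as a lower bound on performance is also common in offline reinforcement learning [10]. The proofs below rely on none of these results and use only the Bellman optimality equation.

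## 2. Preliminaries

The recipient faces a finite Markov decision process (MDP) $M$ with horizon $H$. A state is a pair $s=(l,u)$. The local state $l$ includes the time, and its initial value $l_0$ is fixed. The feature $u$ is either enabled ($u^+$) or disabled ($u^-$). Transitions factor as

$$P\big((l',u')\mid(l,u),a\big)=P_u(u'\mid u)\,P_l\big(l'\mid(l,u),a\big),$$

where $P_u$ may depend on time but is otherwise independent of the local state and the action. The recipient collects the reward $R(s_t)$ at times $t=1,\dots,H$.

A policy $\pi$ maps states to actions. We write $V_M^\pi(s)$ for its expected reward after state $s$, and $v_M^\pi$ for this value at the initial state. An optimal policy $\pi_M^*$ maximizes the value at every state. Its values are written $V_M^*$ and $v_M^*$.

The process $P_u$ is the provider's *influence*. The feature toggles at most once, so an influence is described by the numbers

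$$P_u[t]=\Pr(u_t=u^+),\qquad t=0,\dots,H.$$

All MDPs that we compare share $P_l$, $R$, $H$ and $l_0$, which we call the *environment*. In $M^+$ the feature is always enabled, and in $M^-$ it is always disabled. We abbreviate $V^+(l)=V^*_{M^+}(l,u^+)$.

### 2.1. Commitment semantics

A commitment is a pair $(T,p)$ with $1\le T\le H$ and $0\le p\le1$. For an achievement commitment $c_a$ the feature starts disabled, and for a maintenance commitment $c_m$ it starts enabled. In both cases an influence is *admissible* if $P_u[T]\ge p$.

### 2.2. The approximate influence

The recipient does not know the true influence $P_u$. It chooses an admissible *approximate influence* $\widehat P_u$, forms the corresponding MDP $\widehat M$, and follows an optimal policy $\widehat\pi$ of $\widehat M$. Its *suboptimality* is

$$v_M^*-v_M^{\widehat\pi}.$$

In [1] the recipient re-plans when it reaches a state that its model considered unreachable. Requiring $\widehat\pi$ to be optimal at every state performs this re-planning in advance.

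## 3. Bounds on interpretation suboptimality

The following two assumptions from [1] hold throughout.

**Assumption 1.** $R(l,u^+)\ge R(l,u^-)$ for every $l$.

**Assumption 2.** For every influence and every $l$, the resulting MDP has an optimal policy whose action $a$ at $(l,u^-)$ satisfies $P_l(\cdot\mid(l,u^-),a)=P_l(\cdot\mid(l,u^+),a)$.

An *achievement model* is an MDP in which $u^+$ is absorbing. Let $\tau$ be the first time at which $u=u^+$, with $\tau=H+1$ if there is none. Let $M_t$ be the achievement model in which $\tau=t$ surely. In particular, $M^+=M_0$ and $M^-=M_{H+1}$.

Call a policy *optimal once enabled* if it attains $V^+(l)$ in $M^+$ from every state $(l,u^+)$. Every optimal policy of every achievement model has this property, because all such models agree with $M^+$ from those states onward.

**Lemma 1.** *Let $M$ and $M'$ be achievement models whose influences satisfy $P_u[t]\ge P'_u[t]$ for all $t$. If $\pi$ is optimal once enabled, then $v_M^\pi\ge v_{M'}^\pi$.*

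**Proof.** Put $g(t)=v^\pi_{M_t}$. The recipient cannot affect $\tau$, and $\Pr(\tau\le t)=P_u[t]$. Hence

$$v_M^\pi=\mathbb E\,g(\tau)=g(H+1)+\sum_{t=0}^{H}P_u[t]\,\big(g(t)-g(t+1)\big),\tag{1}$$

and likewise for $M'$. It therefore suffices to show that $g(t)\ge g(t+1)$.

In both $M_t$ and $M_{t+1}$ the feature is disabled before time $t$. So $l_t$ and the rewards before time $t$ have the same law in both. Fix $l_t=l$. By Assumption 1, any reward at time $t$ is at least as large in $M_t$. After time $t$, the policy earns $V^+(l)$ in $M_t$ and at most $V^*_{M_{t+1}}(l,u^-)$ in $M_{t+1}$.

Both of these values are zero if $t=H$. Otherwise, Assumption 2 gives an optimal action $a$ at $(l,u^-)$ in $M_{t+1}$ whose effect does not depend on $u$. Since the feature is enabled from time $t+1$ on,

$$V^*_{M_{t+1}}(l,u^-)=\sum_{l'}P_l\big(l'\mid(l,u^+),a\big)\big[R(l',u^+)+V^+(l')\big]\le V^+(l),$$

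where the inequality is Bellman optimality in $M^+$. ∎

### 3.1. Minimal enablement duration

The pessimistic interpretation makes each $\widehat P_u[t]$ as small as admissibility allows.

**Definition 1.** For an achievement commitment, the *minimal enablement duration* influence $\widehat P_u^{\min+}$ equals $0$ for $t<T$ and $p$ for $t\ge T$. For a maintenance commitment, it equals $1$ for $t=0$, $p$ for $1\le t\le T$, and $0$ for $t>T$.

The analysis in [1] also places a restriction on the true influence.

**Assumption 3.** The provider delivers exactly its promise. For achievement, $P_u[t]=p$ for all $t\ge T$. For maintenance, $P_u[T]=p$ and $P_u[t]=0$ for all $t>T$.

We impose Assumption 3 only in Theorem 4(c). All of our examples satisfy it, except the one in Theorem 4(d).

### 3.2. A tight bound for achievement commitments

All of our examples are *betting environments*. The recipient has a nonempty menu of bets and may place at most one of them. Each bet has a time at which it can be placed, a later settlement time, and a penalty $b>0$. At settlement it pays $1$ if $u=u^+$ and $-b$ otherwise. There are no other rewards. The local state records the time and the bet placed, if any.

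Assumption 1 clearly holds in these environments. Assumption 2 holds because local transitions ignore $u$. In every betting environment,

$$v^*_{M^+}=1,\qquad v^*_{M^-}=0.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $c_a$ be an achievement commitment and let $\widehat P_u=\widehat P_u^{\min+}$. For every admissible true influence and every optimal policy $\widehat\pi$ of $\widehat M$,*

$$v_M^*-v_M^{\widehat\pi}\le v^*_{M^+}-v^*_{M^-}.\tag{2}$$

*Equality holds for some environment, commitment, and true influence.*

**Proof.** Admissibility gives $1\ge P_u[t]\ge\widehat P_u[t]\ge0$ for all $t$. Thus the influences of $M^+,M,\widehat M,M^-$ decrease in that order. Apply Lemma 1 to $\pi_M^*$, to $\widehat\pi$, and to $\pi^-=\pi^*_{M^-}$:

$$v_M^*\le v_{M^+}^{\pi_M^*}=v^*_{M^+},$$

$$v_M^{\widehat\pi}\ge v_{\widehat M}^{\widehat\pi}\ge v_{\widehat M}^{\pi^-}\ge v_{M^-}^{\pi^-}=v^*_{M^-}.$$

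The middle inequality in the second line is the optimality of $\widehat\pi$ in $\widehat M$. Subtracting gives (2).

*Example for equality.* Take $H=4$ and $c_a=(4,1)$. Offer one bet, placed at time $0$ and settled at time $3$, with penalty $2$. Since $\widehat P_u[3]=0$, the recipient declines it and earns $0$. If the feature actually toggles at time $3$ with certainty, the bet would have earned $1$. Both sides of (2) then equal $1$. ∎

### 3.3. Failure of the bound for maintenance commitments

Let $B(T,b)$ be the betting environment with horizon $T$ that offers one bet for each $t=1,\dots,T$. Bet $t$ is placed at time $t-1$, is settled at time $t$, and has penalty $b$.

Under a maintenance influence, a bet placed after the feature has been disabled is a sure loss, so no optimal policy places one. An optimal policy therefore either never bets, earning $0$, or *chooses* one $t$ and places bet $t$ if $u_{t-1}=u^+$. Choosing $t$ has value

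$$f(t)=P_u[t]-b\,\big(P_u[t-1]-P_u[t]\big).\tag{3}$$

We write $\widehat f$ for the same expression under $\widehat P_u$.

**Theorem 2.** *There are an environment satisfying Assumptions 1 and 2, a maintenance commitment, and an admissible true influence such that, for $\widehat P_u=\widehat P_u^{\min+}$,*

$$v_M^*=v^*_{M^+}\qquad\text{and}\qquad v_M^{\widehat\pi}<v^*_{M^-}.$$

*Hence (2) fails. Moreover, the suboptimality can be made arbitrarily large while $v^*_{M^+}-v^*_{M^-}=1$.*

**Proof.** Take $B(2,b)$ with $b>1$, and $c_m=(2,\tfrac12)$. At times $0,1,2$, the approximate influence is $(1,\tfrac12,\tfrac12)$. By (3), $\widehat f(1)=\tfrac{1-b}2<0$ and $\widehat f(2)=\tfrac12$, so the recipient chooses $t=2$.

Let the true influence be $(1,1,\tfrac12)$. Then $f(1)=1$ and $f(2)=\tfrac{1-b}2$. Thus $v_M^*=1$ and $v_M^{\widehat\pi}=\tfrac{1-b}2<0$, and the suboptimality is $\tfrac{1+b}2$. ∎

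This completes the proof of the main result. The example also shows why Lemma 1 has no maintenance counterpart. The true influence is pointwise at least the approximate one, yet $\widehat\pi$ does worse under it. With an achievement commitment, seeing $u^+$ ends the recipient's uncertainty about the feature. With a maintenance commitment, it may draw the recipient into a risk that its model has overlooked.

### 3.4. Other approximate influences

Let $\mathcal P_u^1(c)$ be the set of influences that satisfy Assumption 3 and can toggle at only one of the times $1,\dots,T$. Four further strategies are considered in [1]. Each produces an admissible influence.

- *Maximal enablement duration* takes the member of $\mathcal P_u^1(c)$ that toggles at time $1$ for achievement, and at time $T$ for maintenance.
- *Constant toggling* spreads the toggling evenly over the times $1,\dots,T$.
- *Minimal value timing* takes a member of $\mathcal P_u^1(c)$ that minimizes $v^*_{\widehat M}$.
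- *Minimax regret timing* takes a member of $\mathcal P_u^1(c)$ whose policy has the smallest worst-case suboptimality over true influences in $\mathcal P_u^1(c)$.

For maintenance, there is no need to treat them separately.

**Theorem 3.** *Let $c_m=(T,p)$ with $T\ge2$ and $0<p<1$, and take the environment $B(T,pT)$. For every admissible $\widehat P_u$ and every deterministic optimal policy $\widehat\pi$ of $\widehat M$, some true influence in $\mathcal P_u^1(c_m)$ gives*

$$v_M^*-v_M^{\widehat\pi}\ge p(1-p)\,T\,\big(v^*_{M^+}-v^*_{M^-}\big).$$

**Proof.** Here $b=pT$. The $T$ drops $\widehat P_u[t-1]-\widehat P_u[t]$ sum to at most $1-p$, so one of them is at most $(1-p)/T$. At that time, (3) gives

$$\widehat f(t)\ge p-p(1-p)>0.$$

Never betting is therefore not optimal in $\widehat M$, and $\widehat\pi$ chooses some time $t^*$.

Let the true influence toggle at $t^*$ with probability $1-p$, and at no other time. Then $f(t^*)=p-b(1-p)$, while $f(t)\ge p$ for every other $t$. The suboptimality is at least $b(1-p)=p(1-p)T$. ∎

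Taking $c_m=(5,\tfrac12)$ shows that all four strategies violate (2). Letting $T$ grow shows that no constant multiple of the bound holds for any deterministic strategy that selects an admissible influence, even one that inspects the environment.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for achievement commitments.*

*(a) Minimal value timing, with ties resolved toward the latest time, selects $\widehat P_u^{\min+}$ and so satisfies (2).*

*(b) Maximal enablement duration and constant toggling can violate (2), with a true influence in $\mathcal P_u^1(c_a)$.*

*(c) Minimax regret timing satisfies (2) whenever the true influence satisfies Assumption 3.*

*(d) Minimax regret timing can violate (2) for an admissible true influence that does not satisfy Assumption 3.*

**Proof.** (a) Let $\widehat M$ have influence $\widehat P_u^{\min+}$, and let $M$ have any influence in $\mathcal P_u^1(c_a)$. Lemma 1 gives $v_M^*\ge v_M^{\widehat\pi}\ge v^*_{\widehat M}$. So the latest toggling time is a minimizer.

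(b) Use the example from Theorem 1. Maximal enablement duration has $\widehat P_u[3]=1$. Constant toggling has $\widehat P_u[3]=\tfrac34$ if read as linear interpolation, and $\widehat P_u[3]=1$ if read as a constant conditional toggling probability. In each case the bet appears to be worth at least $\tfrac34-2\cdot\tfrac14>0$, so the recipient places it. If the feature actually toggles at time $4$, the suboptimality is $2>1$.

(c) The influence $\widehat P_u^{\min+}$ is one of the candidates in the minimax problem. By Theorem 1, the selected policy $\widehat\pi$ therefore satisfies (2) against every member of $\mathcal P_u^1(c_a)$. Under Assumption 3, the true law of $\tau$ is a mixture of the laws of those members. The value of any fixed policy is linear in this law. So $v_M^{\pi_M^*}-v_M^{\widehat\pi}$ is an average of differences that are each at most $v^*_{M^+}-v^*_{M^-}$.

(d) Take $H=2$ and $c_a=(2,\tfrac12)$, and offer two bets at time $0$. Bet $X$ settles at time $1$ with penalty $\tfrac14$. Bet $Y$ settles at time $2$ with penalty $2$. The values are as follows.

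| Influence | No bet | $X$ | $Y$ |
|---|---|---|---|
| Toggles at time 1 with probability $1/2$ | $0$ | $3/8$ | $-1/2$ |
| Toggles at time 2 with probability $1/2$ | $0$ | $-1/4$ | $-1/2$ |
| Toggles at time 2 with probability $1$ | $0$ | $-1/4$ | $1$ |

The first two rows form $\mathcal P_u^1(c_a)$. The first recommends $X$, with worst-case regret $\tfrac14$. The second recommends no bet, with worst-case regret $\tfrac38$. Minimax regret timing therefore places $X$. The third row is admissible and gives suboptimality $\tfrac54>1$. ∎

Theorems 3 and 4 together cover every clause of Theorem 3 in [1], with one qualification. Table 1 of [1] reports a violation for minimax regret timing under an achievement commitment, with a true influence in $\mathcal P_u^1(c_a)$. Part (c) rules this out, provided that the regret is computed for the policy that is actually executed. By part (d), the clause becomes correct once Assumption 3 is dropped.

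## 4. Conclusion

Under Assumptions 1 and 2, the achievement bound rests on one fact: for a recipient that acts optimally once enabled, a one-step delay in enablement never helps. The failure for maintenance already appears with two time steps and a single bet. With more time steps, every admissible model must treat some step as nearly safe, and the provider may toggle at exactly that step.

Theorem 3 concerns recipients that deterministically choose an admissible influence and follow a deterministic optimal policy for it. It makes no claim about recipients that randomize these choices, or that plan with a model less favorable than the commitment allows.
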